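# Convergence of Bi-Virus Epidemics with General Infection Durations on Networks – An Exact Renewal-Theoretic Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two competing Susceptible-Infected-Susceptible (SIS) viruses on overlaid graphs, in the mean-field model where infection durations have arbitrary laws with finite means. The usual bi-virus ODE is the case of exponential laws. We show that the validity of its predictions on all networks is decided by *concavity of the renewal function* of the durations.

If all laws have this property, as laws with a decreasing failure rate do, then the three outcomes of the ODE carry over for any concave infection rates. Two subcritical viruses die out. A virus that can invade wins if there is no coexistence equilibrium. Two viruses that can invade each other persist, and they converge if the coexistence equilibrium is unique.

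Conversely, take any law of finite variance without this property, such as an Erlang law with two or more stages or a log-normal law. We construct a weighted undirected network, with linear node-dependent infection rates and with all durations rescalings of that law, on which the ODE predicts the wrong survivors. In the ODE, one virus dies out whenever its rival is present. Under the true durations it survives, and the system oscillates forever, for an open set of initial conditions.

## I. Introduction and overview

Competing diseases, products and opinions are often modelled as two SIS viruses that spread over different graphs on the same nodes, with each node hosting at most one virus at a time [1], [3], [4]. For a single virus, a spectral threshold separates extinction from convergence to an endemic state [2]. For two viruses, the aim is to decide among three outcomes: both die out, one excludes the other, or they coexist.

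Doshi, Mallick and Eun [1] and Ye, Anderson and Liu [4] study this trichotomy through monotone dynamical systems (MDS). The bi-virus ODE preserves an order in which more of one virus is paired with less of the other, so it has no attracting cycles.

The ODE assumes that recovery is memoryless. To relax this, [1] allows non-linear recovery rates and relates them informally to durations with a *decreasing failure rate* (DFR) [1, Appendix C]. It closes by asking for a rigorous link between such rates and the probabilistic dynamics behind them. This leads to our question: **for which laws of the infection duration is the trichotomy of the ODE correct?**

***Limitations of existing works.*** For one virus with general durations, the mean-field steady state on a network has the same form as in the Markovian case [6], extinction criteria are available [7], and global stability is known in a well-mixed population [8]. Competitive exclusion is known for well-mixed multi-strain renewal models with permanent immunity [9].

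These results suggest that only the mean duration matters in the long run, but none of them treats two SIS viruses on a network. The MDS arguments of [1], [4] do not apply directly, since the current infection probabilities no longer determine the future. Equilibria and invasion thresholds cannot settle the question either, because they depend only on the means.

***Our contributions.*** We give a necessary and sufficient condition.

- If the durations have concave renewal functions, the trichotomy carries over to every network, with non-linear infection rates and node-dependent laws (Theorem V.1). This class strictly contains the DFR laws [11], [12].
- For *every* other law of finite variance there is a network, with node-dependent mean durations and linear node-dependent infection rates, on which a virus that always loses in the ODE survives robustly (Theorem V.2).

The first result uses the completely positive kernels of Clément and Nohel [13]. The second turns an arbitrarily small failure of positivity into a self-sustaining train of pulses. Its mechanism is reminiscent of the rebound oscillators of neuroscience [19].

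***Structure of the paper.*** Section II recalls the ODE and Section III introduces general durations. Section IV relates renewal functions to the response of a node. Section V states the main results, and Section VI treats homogeneous linear rates and compares with the literature. Proofs are in the appendices.

## II. Preliminaries

### A. Basic Notations

For vectors, $x\le x'$ and $x\ll x'$ denote weak and strict inequality in every entry. We write $D_x=\operatorname{diag}(x)$ and $S_x=\operatorname{diag}(\mathbf 1-x)$, and $\lambda(\cdot)$ is the spectral radius. The state space is $\mathcal D=\{(x,y)\in\mathbb R_+^{2N}:x+y\le\mathbf 1\}$, and $s=\mathbf 1-x-y$. The *southeast order* is

$$(x,y)\preceq(x',y')\iff x\le x'\text{ and }y\ge y'.$$

Functions on $[0,\infty)$ are extended by zero, $*$ is convolution, and a hat denotes the Laplace transform.

### B. Bi-Virus Model with Exponential Durations

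The infection rates $G=[g_i]$ and $H=[h_i]$ satisfy the following assumptions, stated for $G$.

- **(A1)** $G$ is $C^1$ on $[0,1]^N$ and $G(0)=0$.
- **(A2)** There is a strongly connected directed graph, loops allowed, such that $\partial g_i/\partial x_j>0$ if $j\to i$ is an edge and $\partial g_i/\partial x_j=0$ otherwise.
- **(A3)** Each $g_i$ is concave along rays from the origin.

The two viruses may use different graphs. With mean durations $\mu_i$ and $\nu_i$, the bi-virus ODE is

$$\dot x_i=s_i\,g_i(x)-x_i/\mu_i,\qquad \dot y_i=s_i\,h_i(y)-y_i/\nu_i.\tag{1}$$

We use two standard facts.

**(F1)** System (1) is cooperative for $\preceq$ on $\mathcal D$ [1, Proposition V.1]. If the vector field at a point is $\succeq0$ (or $\preceq 0$), the trajectory from that point increases (or decreases) to an equilibrium [16, Proposition 3.2.1].

**(F2)** At an equilibrium, each of $x,y$ is either $0$ or $\gg0$. An equilibrium $(x^*,0)$ with $x^*\gg0$ exists if and only if $\lambda(D_\mu J_G(0))>1$, and it is then unique (see Appendix A). Otherwise we set $x^*=0$. The vector $y^*$ is defined likewise.

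The *invasion numbers* are

$$\rho_1=\lambda\big(S_{y^*}D_\mu J_G(0)\big),\qquad \rho_2=\lambda\big(S_{x^*}D_\nu J_H(0)\big).$$

An equilibrium with $x,y\gg0$ is a *coexistence equilibrium*.

## III. Epidemic Models with General Infection Durations

Let $x_i(t)$ and $y_i(t)$ be the probabilities that node $i$ carries Virus 1 and Virus 2. While susceptible, the node catches them at rates $g_i(x(t))$ and $h_i(y(t))$. It then stays infected for an independent time with law $F_i^1$ or $F_i^2$. These are laws on $(0,\infty)$ with finite means $\mu_i$ and $\nu_i$. Writing $\bar F=1-F$ and conditioning on the start of the current infection gives

$$\begin{aligned}x_i(t)&=x_i^0(t)+\int_0^t\bar F_i^1(t-\sigma)\,s_i(\sigma)\,g_i(x(\sigma))\,d\sigma,\\ y_i(t)&=y_i^0(t)+\int_0^t\bar F_i^2(t-\sigma)\,s_i(\sigma)\,h_i(y(\sigma))\,d\sigma.\end{aligned}\tag{2}$$

Equations of this type also arise as large-population limits [10].

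The *initial data* $x^0,y^0$ account for infections that began before time $0$. We take them continuous, non-increasing and tending to $0$, with $s(0)\gg0$, and we use the supremum norm on them. Virus 1 is *present* if $x^0(0)\ne0$, and similarly for Virus 2.

System (2) has a unique solution, which stays in $\mathcal D$ (Appendix A). With exponential laws and the corresponding initial data, it is (1). We always compare (2) with the ODE (1) that has the same means.

## IV. Renewal Functions and the Response of a Single Node

Let $F$ have mean $\mu$. Its *renewal function* is $M(t)=\sum_{n\ge0}F^{*n}(t)$ for $t\ge0$. Its *kernel* is the probability density $K=\bar F/\mu$. A *rescaling* of $F$ is a law $F(\cdot/m)$ with $m>0$.

For $c\ge0$, let $k_c$ solve $k_c+cK*k_c=K$. Up to a positive factor, $k_c$ is the response of a node with constant infection rate $c/\mu$ to a brief extra exposure.

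**Lemma IV.1.**

1. The function $k_c$ is right-continuous and integrable, with $\int k_c=1/(1+c)$. For bounded functions $f,e,b$,
$$f+cK*f=e+K*b\quad\Longrightarrow\quad f=e-c\,k_c*e+k_c*b.\tag{3}$$
2. $M$ is concave if and only if $k_c\ge0$ for every $c>0$.

Part 2 is a form of the Clément–Nohel characterization [13]. A short proof is included in Appendix A.

DFR laws have concave renewal functions [11], and the converse is false [12]. Examples are mixtures of exponentials and Gamma or Weibull laws of shape at most $1$.

On the other hand, concavity and $M(t)/t\to1/\mu$ give

$$t/\mu\le M(t)-1\le F(t)/\bar F(t).$$

So concavity fails whenever $F(t)=o(t)$ as $t\to0$. This includes fixed durations, log-normal laws, and Gamma or Weibull laws of shape greater than $1$.

## V. Main Results for the Bi-Virus Model with General Durations

### A. Convergence and Coexistence under Concave Renewal Functions

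**Theorem V.1 (The trichotomy carries over).** Assume (A1)–(A3), and suppose that every $F_i^1$ and $F_i^2$ has a concave renewal function. Then every solution of (2) has the following properties.

1. If $x^*=y^*=0$, it converges to $(0,0)$.
2. If $\rho_1>1$, Virus 1 is present, and (1) has no coexistence equilibrium, it converges to $(x^*,0)$. The same holds with the viruses exchanged.
3. If $\rho_1,\rho_2>1$ and both viruses are present, there are coexistence equilibria $E^-,E^+$ of (1) such that every limit point $E$ of the solution satisfies $E^-\preceq E\preceq E^+$. In particular both viruses persist, and the solution converges if the coexistence equilibrium is unique.

### B. Failure of Exclusion for Every Other Law

**Theorem V.2 (Survival of the loser).** Let $F$ have finite variance and a renewal function that is not concave. There is a network in which every duration law is a rescaling of $F$ and

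$$g_i(x)=\beta_i^1\sum_ja_{ij}x_j,\qquad h_i(y)=\beta_i^2\sum_jb_{ij}y_j,$$

with $\beta_i^1,\beta_i^2>0$ and symmetric, irreducible, non-negative matrices $[a_{ij}],[b_{ij}]$, such that:

1. $\rho_1<1<\rho_2$ and there is no coexistence equilibrium. Every trajectory of the ODE (1) with $y(0)\neq0$ converges to $(0,y^*)$.
2. There are nodes $R$, $V$ and $1$, and a non-empty open set of initial data, for which the solution of (2) satisfies
$$\inf_{t\geq 0}x_R(t)\ge\tfrac38,\qquad\inf_{t\geq 0}y_V(t)\ge\tfrac38,$$
$$\liminf_{t\to\infty}y_1(t)\le0.01,\qquad\limsup_{t\to\infty}y_1(t)\ge0.99.$$

If $F$ has finite mean and infinite variance, the same holds with exponential durations at some of the nodes.

*Sketch of the proof.* By Lemma IV.1, some $k_c$ is negative on an interval. A brief drop in exposure is then followed by a prevalence above its steady value, and a brief rise by a prevalence below it.

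Competition between the viruses lets us build threshold gates that fire only on such rebounds. Two gates trigger each other in turn, and a suitable filter keeps the pulses from widening or shrinking. A third gate shields a reservoir of Virus 1 from Virus 2 for as long as pulses keep arriving. At an equilibrium there are no rebounds, so the reservoir is lost. The full proof is in Appendix C.

The two theorems together give the criterion.

**Corollary V.3.** For a law $F$ of finite variance, the following are equivalent.

- (a) The renewal function of $F$ is concave.
- (b) Conclusions 1–3 of Theorem V.1 hold on every network satisfying (A1)–(A3) whose duration laws are rescalings of $F$.
- (c) Conclusion 2 holds on every such network with linear infection rates.

## VI. Homogeneous Linear Rates – Discussion and Comparison to Literature

Now let $G(x)=\beta_1Ax$ and $H(y)=\beta_2By$, with $A,B$ symmetric, irreducible and non-negative. Let the means $\mu,\nu$ be the same at all nodes, and put $\tau_1=\beta_1\mu$ and $\tau_2=\beta_2\nu$. This is the setting of [1, Section VI], with weights allowed. Here the invasion numbers alone determine the limit, apart from a tie.

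**Corollary VI.1.** In this setting, suppose that all renewal functions are concave and both viruses are present.

- If $\rho_1>1\ge\rho_2$, the solution converges to $(x^*,0)$.
- If $\rho_2>1\ge\rho_1$, it converges to $(0,y^*)$.
- If $\rho_1,\rho_2>1$, it converges to the unique coexistence equilibrium.

In the remaining case $x^*=y^*$. If this vector is $0$, both viruses die out. We do not treat the tie $x^*=y^*\gg0$.

The count of equilibria behind this corollary adapts an argument of He and Ni [14] for Lotka–Volterra systems; see also [15]. Some hypothesis on the durations is needed even in this setting.

**Proposition VI.2.** In this setting there is a weighted network on four nodes with $\rho_1,\rho_2>1$, one Erlang law for Virus 1 and one exponential law for Virus 2, on which Lebesgue-almost every solution fails to converge. Here the initial state lists the infected fraction in each Erlang stage, together with $y(0)$.

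***Comparison to existing literature.*** Theorem V.3 of [1] states exclusion under the two eigenvalue conditions alone. On general weighted networks, a stable coexistence equilibrium can exist under those conditions even for the ODE [5]. This is why Theorem V.1 assumes that there is none. In Theorem V.2 the ODE really does converge globally, so the failure is caused by the durations.

Theorem V.1 also shows that the ODE which describes the long-run outcome for DFR durations has *linear* recovery, at the reciprocal of the mean.

For example, take the recovery rate $q(x)=(1+x)^2-1$ used in [1]. The correspondence in [1, Appendix C] assigns to it the DFR law $\bar F(t)=2/(3e^{2t}-1)$, whose mean is $\ln\frac32$. A single virus with these durations survives exactly when $\lambda(J_G(0))>1/\ln\frac32\approx2.47$. The ODE with recovery term $q$ has the different threshold $q'(0)=2$.

## VII. Concluding Remarks

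In the mean-field model, a duration law of finite variance preserves the bi-virus trichotomy on all networks exactly when its renewal function is concave. For any other such law, equilibria and invasion numbers can miss a robust mode of survival.

The networks in Theorem V.2 are large and have widely spread rates. The exact class of admissible laws under the homogeneity assumptions of Section VI remains open.

## Appendix A. Basic Properties and Proof of Lemma IV.1

**Fact (F2).** The positivity statement follows from (A2). If $x\gg0$ solves $x_i=\mu_i(1-x_i)g_i(x)$, then (A3) gives $x\ll D_\mu J_G(0)x$, so the spectral radius exceeds $1$. Conversely, if it exceeds $1$, apply (F1) to a small multiple of the Perron vector.

If two positive solutions had $\theta=\max_ix_i/x_i'>1$, then (A2) and (A3) would give $x_i/(1-x_i)\le\theta x_i'/(1-x_i')$ at a maximizing index. This contradicts $x_i=\theta x_i'>x_i'$.

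**Solutions of (2).** Clip $s_i$ and the arguments of $G,H$ to $[0,1]$. Picard iteration then gives a unique continuous solution, with $x,y\ge0$. Let $\Gamma$ bound all $g_i+h_i$. As long as $s\geq 0$, the function $s_i(t)+\int_0^t(g_i+h_i)s_i$ is non-decreasing, so

$$s_i(t)\ge e^{-\Gamma(t-t')}s_i(t')\qquad(t\ge t').$$

Hence $s\gg0$ and the clipping is inactive. For any $L>0$ it follows that

$$1-x_i^0(t)-y_i^0(t)\le(1+\Gamma Le^{\Gamma L})\,s_i(t)+\Gamma\int_L^\infty(\bar F_i^1+\bar F_i^2).$$

Taking $L$ large shows that $\inf_ts_i(t)>0$.

Choose $\ell>0$ with $\bar F_i^1(\ell)>0$ for all $i$, and put $\chi=\mathbb 1_{[0,\ell]}$. By (A2) there is $C>0$ with $x_i\ge C\chi*x_j$ for every edge $j\to i$. Therefore

$$x_i\ge C^n\chi^{*n}*x_j\quad\text{if there is a walk of length }n\text{ from }j\text{ to }i.\tag{4}$$

The function $\chi^{*n}$ is positive on $(0,n\ell)$, and arbitrarily long walks exist. So $x(t)\gg0$ for all $t>0$ if Virus 1 is present.

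**Proof of Lemma IV.1.** We have $\hat K(z)=(1-\int e^{-zt}dF)/(\mu z)$. A zero of $1+c\hat K$ with $\operatorname{Re}z\ge0$ satisfies

$$\mu z+c\Big(1-\int e^{-zt}dF\Big)=0.$$

For $c>0$, taking real parts forces $\int e^{-zt}dF=1$, and then $z=0$. But $1+c\hat K(0)=1+c$, so there is no such zero.

The Paley–Wiener theorem [17, Chapter 2] says that an integrable kernel with this property has an integrable resolvent, so $k_c\in L^1$. Integrating the defining equation gives $\int k_c$. Right-continuity holds because $K*k_c$ is continuous. Finally, $\delta_0-ck_c$ is the convolution inverse of $\delta_0+cK$, which gives (3).

For part 2 we use three facts [18, Chapters 1 and 3]:

- A function $\psi$ is Bernstein exactly when $\psi(z)/z$ is the Laplace transform of $b\delta_0+\upsilon(t)dt$, with $b\ge0$ and $\upsilon\ge0$ non-increasing.
- The reciprocal of a positive Bernstein function is the Laplace transform of a non-negative measure.
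- Finite pointwise limits of Bernstein functions are Bernstein.

Put $\psi=1/\hat K$. Then $\psi(z)/z=\mu\int e^{-zt}dM(t)$, so $\psi$ is Bernstein exactly when $M$ is concave. In that case $\hat k_c=1/(\psi+c)$ gives $k_c\ge0$.

Conversely, if $k_c\ge0$, then $c-c^2\hat k_c=c\psi/(\psi+c)$ is non-negative with a completely monotone derivative, so it is Bernstein. Letting $c\to\infty$ shows that $\psi$ is Bernstein. ∎

## Appendix B. Proof of Theorem V.1

Let $\overline x,\underline x,\overline y,\underline y$ be the entrywise upper and lower limits of a solution.

**Lemma B.1.** The vector field of (1) is $\succeq0$ at $(\overline x,\underline y)$ and $\preceq0$ at $(\underline x,\overline y)$. Moreover $\overline x\le x^*$ and $\overline y\le y^*$.

*Proof.* Both points lie in $\mathcal D$ and have $s\gg0$, because $\inf_ts_i(t)>0$.

Fix $i$, let $K$ be the kernel of $F_i^1$, and put $u=\mu_ig_i(x)$. For any $c\ge0$ we have $us_i=c(1-y_i)-cx_i+(u-c)s_i$. So (3) gives

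$$x_i=x_i^0-c\,k_c*x_i^0+k_c*\big[c(1-y_i)+(u-c)s_i\big].$$

The first two terms tend to $0$. For $c=\mu_ig_i(\overline x)$ we have $\limsup(u-c)s_i\le0$. Since $k_c\ge0$, we obtain $\overline x_i\le c(1-\underline y_i)/(1+c)$, that is,

$$\overline x_i\le\mu_i\,g_i(\overline x)\,(1-\overline x_i-\underline y_i).$$

The choice $c=\mu_ig_i(\underline x)$ gives in the same way

$$\underline x_i\ge\mu_i\,g_i(\underline x)\,(1-\underline x_i-\overline y_i).$$

Exchanging the viruses completes the first claim. The vector field is then also $\succeq0$ at $(\overline x,0)$, so (F1) and (F2) give $\overline x\le x^*$. Likewise $\overline y\le y^*$. ∎

**Lemma B.2.** If $\rho_1>1$ and Virus 1 is present, then $\underline x\gg0$.

*Proof.* Let $v\gg0$ be the Perron vector of $S_{y^*}D_\mu J_G(0)$, and suppose the claim fails. Consider times at which $\min_jx_j/v_j$ reaches a new minimum. We obtain $t_n\to\infty$, $\varepsilon_n\downarrow0$ and a fixed $i$ with

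$$x\ge\varepsilon_nv\text{ on }[1,t_n],\qquad x_i(t_n)=\varepsilon_nv_i.$$

Fix $L>0$. Applying (4) to a long closed walk at $i$ shows that $x_i(t_n-\cdot)\to0$ in measure on $[0,L]$. By (2), for large $n$,

$$\varepsilon_nv_i\ge g_i(\varepsilon_nv)\int_0^L\bar F_i^1(\sigma)\,s_i(t_n-\sigma)\,d\sigma.$$

Divide by $\varepsilon_n$, let $n\to\infty$ using $\overline y\le y^*$, and then let $L\to\infty$. The result is

$$v_i\ge\mu_i(1-y_i^*)(J_G(0)v)_i=\rho_1v_i,$$

a contradiction. ∎

**Proof of Theorem V.1.** Part 1 follows from Lemma B.1. By that lemma and (F1), the ODE trajectories from $(\underline x,\overline y)$ and $(\overline x,\underline y)$ converge to equilibria $E^-$ and $E^+$ with

$$E^-\preceq(\underline x,\overline y)\preceq(\overline x,\underline y)\preceq E^+.$$

Suppose that $\rho_1>1$ and Virus 1 is present. Then $\underline x\gg0$. Lemma B.2 also applies to the ODE trajectory from $(\underline x,\overline y)$, since exponential laws have concave renewal functions. So the $x$-part of $E^-$ is $\gg0$.

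In part 2 this forces $E^-=(x^*,0)$. Together with $\overline x\le x^*$, that gives convergence.

In part 3, the $y$-part of $E^+$ is $\gg0$ by symmetry. Since $E^-\preceq E^+$, both are coexistence equilibria. ∎

## Appendix C. Proof of Theorem V.2

By Lemma IV.1, some $k_c$ is bounded above by a negative constant on an interval. Rescaling $F$ dilates this interval. We may therefore fix a rescaling with kernel $K$, and numbers $c,\beta>0$ and $a_0\ge4$, such that $k=k_c$ satisfies

$$\beta k\le-1\quad\text{on }[a_0-4,a_0+4].\tag{5}$$

At a *node of scale $m$*, both viruses have the kernel $K_m=K(\cdot/m)/m$. We specify its *inputs* $u=\mu_ig_i$ and $w=\nu_ih_i$. These are non-negative linear forms in the $x$'s and in the $y$'s, respectively. For constant inputs, its *static state* is $(x,y)=(u,w)/(1+u+w)$.

A *$\delta$-run* of a set of nodes is a family of measurable functions on an interval $(-\infty,T)$, $T\le\infty$, such that at every node and time

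$$x,y,s\ge0,\qquad|x-K_m*(us)|\le\delta,\qquad|y-K_m*(ws)|\le\delta.$$

For a node of scale $1$ and any $c'\ge0$, (3) gives

$$x+y=\frac{c'}{1+c'}+k_{c'}*\big((u+w-c')s\big)+O(\delta).\tag{6}$$

In the next two lemmas, $v$ is an external signal with $|v-\frac12|\le4\delta$, which enters only $w$-inputs. An array of nodes is *feed-forward* if each node reads only earlier nodes and external signals.

### A. Filters and comparators

**Lemma C.1 (Filter).** Let $\Phi=\beta'k(\cdot-d)+\varphi$, where $\beta'\ge0$, $d>0$, and $\varphi\ge0$ is integrable on $[0,\infty)$. Let $\varepsilon>0$. There are:

- a finite feed-forward array with all $u=0$, whose $w$-inputs read $v$ and an external signal $z$;
- a non-negative linear form $W$ in $v$ and the $y$'s of the array;
- a constant $C$, which can be taken as large as we like;

such that, for small $\delta$, every $\delta$-run with $0\le z\le1$ satisfies $|W-C-\Phi*z|\le\varepsilon$.

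*Proof.* Consider a chain of nodes of scales $m_1,\dots,m_n$, with inputs $w_1=\alpha z$ and $w_j=y_{j-1}$. Along it $s=1-O(\alpha+\delta)$, so

$$y_n/\alpha=K_{m_1}*\dots*K_{m_n}*z+O(\alpha+\delta/\alpha).$$

Thus a chain realizes this convolution to any accuracy, if we take first $\alpha$ and then $\delta$ small.

Since $F$ has finite variance, $K$ has a finite first moment $\bar m$. For $b>0$ and $m=b/(n\bar m)$, the law of large numbers gives $K_m^{*n}\to\delta_b$ weakly. Hence $f*K_m^{*n}\to f(\cdot-b)$ in $L^1$ for every $f\in L^1$.

Chains therefore approximate every translate $K_{m_0}(\cdot-b)$. Finite non-negative combinations of these translates approximate $K_{m_0}*\varphi$ in $L^1$, and this tends to $\varphi$ as $m_0\to0$. So parallel chains realize $\varphi*z$. If $F$ has infinite variance, we use exponential durations in all chains. The variance is used nowhere else.

For the other term, let $z'$ be the normalized output $y_n/\alpha$ of a chain with kernel $K_m^{*n}$, where $m=d/(n\bar m)$. Feed it to a node of scale $1$ with $w=2cv+\alpha'z'$. There $x=O(\delta)$, and (6) gives $s=1/(1+c)+O(\alpha'+\delta)$. Substituting this back into (6),

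$$\frac{(1+c)y}{\alpha'}=\frac c{\alpha'}+k*z'+O(\alpha'+\delta/\alpha').$$

Here $k*z'$ is as close to $k(\cdot-d)*z$ as we wish. Multiply by $\beta'$ and add the form realizing $\varphi*z$. Adding a multiple of $v$ increases $C$. ∎

**Lemma C.2 (Comparator).** Let $B\ge1$ and $\eta,\varepsilon\in(0,1)$. There is a finite feed-forward array that reads an external signal $U$ through $u$-inputs, and $W,v$ through $w$-inputs. It has an output node $o$ whose $w$-input is a multiple of $v$, and the following holds for small $\delta$.

Consider any $\delta$-run in which $0\le U\le B$, $1\le W\le B$, and $U,W$ are within $B\delta$ of $B$-Lipschitz functions. Then at every time

$$W\ge(1+\eta)U\ \Rightarrow\ y_o\ge1-\varepsilon,\qquad W\le(1-\eta)U\ \Rightarrow\ y_o\le\varepsilon.$$

*Proof. Static design.* A layer receives a pair $(U,W)$ and has two nodes, with inputs $\Lambda(2U,W)$ and $\Lambda(U,2W)$. It passes on $(U',W')$, where $U'$ is the $x$ of the second node and $W'$ is the $y$ of the first. After $n$ layers, the output node receives $\Lambda(C'U_n,2v)$.

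Take constant signals, with $v=\frac12$. Static states are monotone for $\preceq$, so $y_o$ is non-increasing in $U$. It is therefore enough to treat the two ratios $r=W/U=1\pm\eta$, with $W\in[1,B]$.

As $\Lambda\to\infty$, uniformly on compact subsets of $(0,\infty)^2$,

$$U'\to\frac1{1+2r},\qquad W'\to\frac r{2+r},\qquad\frac{W'}{U'}\to r\,\frac{1+2r}{2+r}.$$

Iterates of the last map tend to $\infty$ from $r>1$ and to $0$ from $r<1$. Correspondingly, the limiting $U_n$ tends to $0$ or to $1$. The limiting output is $1/(1+C'U_n)$. Choose $C'$, then $n$, then $\Lambda$ large. The static state then satisfies both implications with $\varepsilon/2$.

*Tracking.* Give all these nodes the same scale $m$. We claim that the implications hold once $m$ and $\delta$ are small. Otherwise there are violations at times $t_j$, with $m_j,\delta_j\to0$.

Change time by $t=t_j+m_j\sigma$, $\sigma\le0$, so that all nodes have scale $1$. Along a subsequence, $U,W,v$ converge locally uniformly to constants.

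Suppose that the inputs of a node, which are bounded, converge in this way to constants $(\bar u,\bar w)$. Then (6) with $c'=\bar u+\bar w$ gives $s\to1/(1+c')$ locally uniformly. Hence $(x,y)$ converges locally uniformly to the static state. By induction over the layers, $y_o(t_j)$ converges to its static value, a contradiction. ∎

### B. A kernel that reproduces pulses

Take $d\ge3$ so large that $\beta\int_d^\infty|k|\le0.01$. Put $a=a_0+d\ge7$ and

$$\Phi(t)=\begin{cases}|t-a|-1,&|t-a|\le4,\\ \beta\max\{k(t-d),0\},&\text{otherwise.}\end{cases}$$

By (5), $\Phi\ge\beta k(\cdot-d)$. So Lemma C.1 applies to $\Phi$, and $\int\Phi>0$. Moreover, $\Phi$ vanishes on $[0,3)$, is negative only on $(a-1,a+1)$, and satisfies $\int_{2a}^\infty\Phi\le0.01$.

A *pulse at $\tau$* is a measurable function $P:\mathbb R\to[0,1]$ that equals $1$ for $|t-\tau|\le0.9$ and $0$ for $|t-\tau|>1$. Its mass is at least $1.8$, and its centroid $b$ satisfies $|b-\tau|\le0.1$.

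**Lemma C.3.** For such a pulse,

$$-(\Phi*P)(a+t)\le0\ \text{ if }|t-b|\ge1,\qquad-(\Phi*P)(a+t)\ge0.14\ \text{ if }|t-b|\le0.9.$$

*Proof.* If $|t-\tau|\ge2$, only non-negative values of $\Phi$ occur. If $|t-\tau|\le3$, the expression equals the concave function

$$f(t)=\int(1-|t-\sigma|)P(\sigma)\,d\sigma.$$

Jensen's inequality gives $f(t)\le(1-|t-b|)\int P$, which proves the first claim. At $t=b+0.9$ we have $0\le\tau+1-t\le0.2$, so

$$f(t)=0.1\int P-2\int(\sigma-t)_+P(\sigma)\,d\sigma\ge0.18-0.04.$$

The same bound holds at $b-0.9$, and concavity gives it in between. ∎

### C. The network

There are two reservoirs of scale $1$:

$$R:\ (u,w)=(2x_R,\,2y_3),\qquad V:\ (u,w)=(0,\,2y_V).$$

There are also three modules. Module $j$ is a filter followed by a comparator, whose output node is called $j$. All modules use $v=y_V$.

| Module $j$ | Input $z_j$ | Kernel $\Phi_j$ | Threshold $\theta_j$ |
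|---|---|---|---|
| 1 | $y_2$ | $\Phi$ | $-0.07$ |
| 2 | $y_1$ | $\Phi$ | $\int\Phi+0.07$ |
| 3 | $y_1$ | $\mathbb 1_{[0,3a]}$ | $3a-1$ |

The parameters are chosen in the following order.

1. Choose the filters with accuracy $0.005$, and with constants $C_j$ so large that $W_j\ge1$ and $C_j+\theta_j>0$. Put $U_j=2(C_j+\theta_j)x_R$.
2. Choose $\eta\le\frac18$ so small that two implications hold. First, $\Phi_j*z_j\ge\theta_j+0.01$ and $x_R\le\frac12+\eta$ imply $W_j\ge(1+\eta)U_j$. Second, $\Phi_j*z_j\le\theta_j-0.01$ and $x_R\ge\frac12-\eta$ imply $W_j\le(1-\eta)U_j$.
3. Put $\varepsilon=\min\{0.01,\ 0.01/\|\Phi\|_1,\ \eta/16,\ 1/(4a)\}$.
4. Choose the comparators for $\eta$, $\varepsilon$ and a bound $B$ that depends only on step 1. Such a $B$ exists because the convolution of the monotone kernel $K_m$ with a bounded function is Lipschitz.
5. Choose $\delta<\min\{\eta/6,1/32\}$, small enough for all filters and comparators.

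In any $\delta$-run with $|y_V-\frac12|\le4\delta$, we then have at each time

$$\Phi_j*z_j\ge\theta_j+0.01,\quad x_R\le\tfrac12+\eta\quad\Longrightarrow\quad y_j\ge1-\varepsilon,\tag{7}$$

$$\Phi_j*z_j\le\theta_j-0.01,\quad x_R\ge\tfrac12-\eta\quad\Longrightarrow\quad y_j\le\varepsilon.\tag{8}$$

**Making the graphs undirected.** Virus 1 passes only from $R$ through the comparators, so its graph is acyclic apart from the loop at $R$. The output nodes receive Virus 2 only from $V$, so the graph of Virus 2 is acyclic apart from the loop at $V$.

Write $u=\tilde Ax$, and order the nodes so that $\tilde A$ is lower triangular. For $j<i$ and small $\kappa>0$, replace the entries in positions $(i,j)$ and $(j,i)$ by

$$\tilde a_{ij}+\kappa\qquad\text{and}\qquad\kappa^{i-j}(\tilde a_{ij}+\kappa).$$

The new matrix $\tilde A_\kappa$ is irreducible and tends to $\tilde A$ as $\kappa\to0$, and $\operatorname{diag}(\kappa^i)\tilde A_\kappa$ is symmetric. Do the same for Virus 2, with its own ordering. The rates now have the form stated in the theorem.

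Let $\Delta$ be diagonal, with entry $0.4$ at $R$ and $1$ elsewhere. Then $\lambda(\Delta\tilde A)=0.8$. Fix $\kappa$ so small that $\lambda(\Delta\tilde A_\kappa)<1$ and no input changes by more than $\delta/2$. This is the final network. Runs will always refer to the inputs before this perturbation.

### D. Proof of part 1

Every equilibrium is a constant $\delta$-run, so $x_V\le\delta$. In particular $\rho_2\ge2(1-\delta)>1$.

Consider an equilibrium with $y\gg0$. From $y_V\ge2y_Vs_V$ we get $s_V\le\frac12$, so $y_V\ge\frac12-\delta$. Both $y_V$ and $x_R$ satisfy $\xi\le2\xi(1-\xi)+\delta$, so both are at most $\frac12+\delta$. Thus (7) is available.

Since $\Phi*y_2=y_2\int\Phi\ge0$, module 1 gives $y_1\ge1-\varepsilon$. Then $\Phi_3*y_1\ge3a-\frac34$, and module 3 gives $y_3\ge1-\varepsilon$. Therefore

$$s_R\le\frac1{1+2y_3}\le0.4,\qquad\text{so}\qquad\lambda(D_s\tilde A_\kappa)<1.$$

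As $x=D_s\tilde A_\kappa x$, we conclude that $x=0$. So there is no coexistence equilibrium. The same bound at $(0,y^*)$ gives $\rho_1<1$.

Every ODE trajectory has $s\gg0$ at positive times. Its convergence therefore follows from Theorem V.1 for exponential laws.

### E. Proof of part 2

**Initial data.** We construct a past for the unperturbed network. For $t<0$, set the $w$-input of $R$ to $0$, and replace the input $z_1$ by the pulse

$$P_0=\mathbb 1_{[\tau_0-1,\tau_0+1]},\qquad\tau_0=-a-2.$$

The modified network is feed-forward apart from the two loops. Before time $\tau_0-1$, let it rest in its static state with $x_R=y_V=\frac12$. Then solve forward to time $0$, as in Appendix A. This past defines admissible initial data

$$x_i^0(t)=\int_{-\infty}^0K_{m_i}(t-\sigma)\,u_i(\sigma)s_i(\sigma)\,d\sigma,$$

and similarly $y_i^0$.

Take any initial data at distance less than $\delta/2$ from these, and solve (2) on the final network. Joined to the constructed past, the solution is a $\delta$-run on $\mathbb R$, with the two modifications in force for $t<0$.

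Let $T^*>0$ be the first time at which $|x_R-\frac12|=\eta$ or $|y_V-\frac12|=4\delta$, with $T^*=\infty$ if there is none. Put $p=1-y_1$ and $q=z_1$. Before $T^*$, (7) and (8) give

$$-\Phi*q\le0.06\ \Rightarrow\ p\le\varepsilon,\qquad-\Phi*q\ge0.08\ \Rightarrow\ p\ge1-\varepsilon.\tag{9}$$

For $0\le t<T^*$, the same holds with $p$ and $q$ exchanged.

**The pulses circulate.** We claim that there are pulses $P_j$ at times $\tau_j$, with centroids $b_j$ and $\tau_{j+1}=b_j+a$, such that before $T^*$

$$\Big|q-\sum_{j\text{ even}}P_j\Big|\le\varepsilon,\qquad\Big|p-\sum_{j\text{ odd}}P_j\Big|\le\varepsilon.\tag{10}$$

Note that $|\tau_{j+1}-\tau_j-a|\le0.1$, $\tau_1=-2$ and $\tau_2>1$. So the claim for $q$ holds at negative times by construction. The claim for $p$ holds up to $\tau_0+1$, since $\Phi*q=0$ there.

Suppose that (10) holds up to a time $T$, and let $T<t\le T+1$ with $t<T^*$. Because $\Phi$ vanishes on $[0,3)$, only pulses completed by time $T$ contribute to $(\Phi*q)(t)$. Hence $-(\Phi*q)(t)$ is within $\varepsilon\|\Phi\|_1\le0.01$ of the sum of $-(\Phi*P_j)(t)$ over the completed even pulses. There are three cases.

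- If $|t-\tau_{j+1}|>1$ for all these $j$, every term is non-positive by Lemma C.3. So (9) gives $p(t)\le\varepsilon$.
- If $|t-\tau_{j+1}|\le0.9$ for one of them, that term is at least $0.14$. Earlier even pulses lie at lags greater than $2a$ and contribute at least $-0.01$ in total. Later even pulses have not begun. So $-(\Phi*q)(t)\ge0.12$, and $p(t)\ge1-\varepsilon$.
- If $0.9<|t-\tau_{j+1}|\le1$, define $P_{j+1}(t)=p(t)$.

The same argument applies to $q$ when $t\ge0$. This proves (10) by induction.

**The reservoirs hold.** For $0\le t<T^*$, the window $[t-3a,t]$ contains a complete odd pulse. Thus

$$\Phi_3*y_1\le3a-1.8(1-\varepsilon)<\theta_3-0.01,$$

and (8) gives $y_3\le\varepsilon$. Consequently $y_R\le2\varepsilon+\delta$ at all times before $T^*$. We also have $x_V\le\delta$.

Suppose that $T^*<\infty$. Since $2\xi(1-\xi)=\frac12-2(\xi-\frac12)^2$, the reservoir equations give

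$$|x_R(T^*)-\tfrac12|\le2\eta^2+2(2\varepsilon+\delta)+\delta<\eta,$$

$$|y_V(T^*)-\tfrac12|\le32\delta^2+3\delta<4\delta.$$

This contradicts the definition of $T^*$, so $T^*=\infty$. Hence $x_R,y_V\ge\frac38$ at all times, and (10) gives the stated oscillation of $y_1$. ∎

## Appendix D. Proofs of the Results in Section VI

Call an equilibrium *uninvadable* if $\lambda(\tau_1D_sA)\le1$ and $\lambda(\tau_2D_sB)\le1$. Equality holds for a virus that is present. So coexistence equilibria are uninvadable, and $(x^*,0)$ is uninvadable exactly when $\rho_2\le1$.

**Lemma D.1** (after [14], [15]). If $(x,y)\succeq(x',y')$ are distinct uninvadable equilibria, then $x,y,x',y'$ are multiples of one vector, $x^*=y^*$, and $\rho_1=\rho_2=1$.

*Proof.* Put $p=x-x'\ge0$ and $q=y'-y\ge0$. The matrices $Q=D_s^{-1}-\tau_1A$ and $Q'=D_{s'}^{-1}-\tau_1A$ are positive semidefinite, and $Qx=Q'x'=0$. Therefore

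$$\sum_i\frac{p_i-q_i}{s_is_i'}\,p_i^2=p^T(Q-Q')p=x'^TQx'-x^TQ'x.$$

The right side is non-positive if $x'=0$. If $x'\gg0$, it equals

$$\frac{\tau_1}2\sum_{i,j}a_{ij}(x_ix_j'-x_jx_i')^2\Big(\frac1{x_ix_j}-\frac1{x_i'x_j'}\Big)\le0.$$

Adding the corresponding inequality for Virus 2 gives

$$\sum_i\frac{(p_i-q_i)^2(p_i+q_i)}{s_is_i'}\le0.$$

So $p=q\ne0$ and $s=s'$. Then $p$ is a Perron vector of both $\tau_1D_sA$ and $\tau_2D_sB$, with eigenvalue $1$, and all four vectors are multiples of it. Hence $(x+y,0)$ and $(0,x+y)$ are non-zero equilibria, which proves the rest. ∎

**Proof of Corollary VI.1.** Every coexistence equilibrium is $\preceq(x^*,0)$ by Lemma B.1. If $\rho_1>1\ge\rho_2$, Lemma D.1 therefore shows that there is none. The opposite case is symmetric.

Let $\rho_1,\rho_2>1$ and take two coexistence equilibria. By cooperativity, the vector field at their $\preceq$-supremum is $\succeq0$. The trajectory from there increases to an equilibrium, which is a coexistence equilibrium by Lemma B.2. Lemma D.1 shows that it equals both given ones.

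Theorem V.1 now gives the three convergence statements. If $\rho_1,\rho_2\le1$, the equilibria $(x^*,0)$ and $(0,y^*)$ are either equal or covered by Lemma D.1. In both cases $x^*=y^*$. ∎

**Proof of Proposition VI.2.** For small $\gamma>0$, put $e=(1,1,\gamma,\gamma)^T$ and

$$\Pi=\frac14\begin{pmatrix}1&1&0&2\\1&1&2&0\\0&2&1&1\\2&0&1&1\end{pmatrix}.$$

Let $Z$ be symmetric with $Z_{13}=Z_{24}=\frac14$ and $Z_{12}=(\gamma^{-2}-\gamma)/8$. Its other off-diagonal entries are zero, and its diagonal is fixed by $Ze=0$. On vectors of the form $(\xi,-\xi,\xi',-\xi')$, the matrix $\Pi+D_e^{-1}Z$ acts as

$$\begin{pmatrix}-1/(4\gamma^2)&-1/4\\1/(4\gamma)-1/2&-1/(4\gamma^2)\end{pmatrix}.$$

So it has an eigenvalue $\omega$ whose imaginary part tends to $+\infty$ as $\gamma\to0$.

The function $\psi(z)=z/(1-e^{-z})$ has a simple pole at $2\pi\mathrm i$, with

$$\psi(2\pi\mathrm i+\zeta)=2\pi\mathrm i/\zeta+1+\pi\mathrm i+O(\zeta).$$

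For small $\gamma$, the equation $\psi(z)=\omega$ has a root near this pole. Comparing imaginary parts shows that $\operatorname{Re}z>0$. Fix such a $\gamma$.

For small $\varepsilon>0$, put $y=\varepsilon e$, $s=\varepsilon^2\mathbf 1$ and $x=\mathbf 1-s-y$. Define

$$A=\Pi+\operatorname{diag}\big((x-\Pi x)_i/x_i\big),\qquad B=I+\varepsilon Z,\qquad\tau_1=\tau_2=\varepsilon^{-2}.$$

These matrices are symmetric, non-negative and irreducible, and $(x,y)$ is a coexistence equilibrium. Since $x$ and $y$ are not proportional, Lemma D.1 gives $\rho_1,\rho_2>1$. As shown above, this coexistence equilibrium is then unique.

Give Virus 1 the $n$-stage Erlang law of mean $1$, and Virus 2 the exponential law of mean $\varepsilon^2$. Put $\psi_n(z)=z/(1-(1+z/n)^{-n})$. A perturbation $e^{zt}(p,q,\varepsilon^2\sigma)$ of $(x,y,s)$ solves the linearized system when

$$\psi_n(z)p=Ap+D_x\sigma,\qquad\varepsilon zq=Zq+D_e\sigma,\qquad p+q+\varepsilon^2\sigma=0.$$

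As $n\to\infty$ and $\varepsilon\to0$, the determinant of this system converges, locally uniformly on $\operatorname{Re}z>0$, to a non-zero multiple of $\det(\psi(z)I-\Pi-D_e^{-1}Z)$. By Hurwitz's theorem, it has a zero with $\operatorname{Re}z>0$ for large $n$ and small $\varepsilon$.

In the stage variables, the model is an ODE with exactly four equilibria. The coexistence equilibrium has just been shown to have an eigenvalue with positive real part. At each of the other three, an absent virus has a reproduction number $\rho>1$. The equation $\rho\hat K(z)=1$ for its kernel has a root $z>0$, which is an eigenvalue of the block-triangular Jacobian.

By the centre-stable manifold theorem, the initial states attracted to any of the four equilibria form a null set. Convergence of $(x,y)$ would force the stage variables to converge to an equilibrium. So almost every solution fails to converge. ∎
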